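# Optimal Error Constants for Incremental SVD Updates of Temporal Graph Embeddings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A temporal graph embedding can be updated by truncating the old and the new snapshots to rank $d$, concatenating the results, and truncating again. Song et al. prove that one such update has at most 3 times the optimal Frobenius error. In this paper, we determine optimal constants for the same algorithm, with exact SVDs, in several error measures. One update is within a factor $1+\sqrt2$ of optimal in every unitarily invariant norm, and within $(1+2^{1-p/2})^{1/p}$ in the Schatten $p$-norm for $1\le p\le2$. For the objective that defines the embeddings, the Frobenius error of the similarity matrix, the factor is $\sqrt{3+\sqrt5}\approx2.288$. These constants are best possible over real inputs for every $d\ge2$, the first because of the nuclear norm. The first two bounds extend to every merge tree, and remain optimal when $d$ is at least the number of tree edges. After $T$ updates, the constant for all unitarily invariant norms is $T+\frac12\ln T+O(1)$, which is optimal for $d\ge2T$.

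## 1 INTRODUCTION

Temporal graphs record when interactions happen, and their embeddings must follow the arrival of new data. The LTGE method of Song et al. [12] describes such a graph by a matrix $X$ with one row per node and one column per snapshot. Its embeddings $Z\in\mathbb R^{n\times d}$ aim to minimize $\|S-ZZ^\top\|_F$, where $S=XX^\top$ is the similarity matrix. The truncated SVD $(X)_d$ solves this problem.

When a block $W_2$ of snapshots is appended to $W_1$, the incremental method LTGEInc replaces the truncated SVD of $X=[W_1,W_2]$ by
$$\hat X=\big([(W_1)_d,(W_2)_d]\big)_d .$$
Its guarantee [12, Lemma 5.2] is
$$\|X-\hat X\|_F\le3\,\|X-(X)_d\|_F. \tag{1}$$

This bound covers one norm and one update. It also measures the error in $X$, whereas the embeddings are defined by the error in $S$. The latter is harder to determine exactly, because the three truncations can discard nearly the same directions and their errors then reinforce each other.

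Our contributions are the following. None of them requires a change to the algorithm.

- We prove (1) with $1+\sqrt2$ in place of 3, simultaneously for all unitarily invariant norms. We also give the constant for each Schatten $p$-norm with $1\le p\le2$. For $d\ge2$, no deterministic rule for merging the two truncated blocks into a rank-$d$ matrix has better constants (Corollary 4.3 and Lemma 4.5).
- We prove that one update satisfies $\|S-ZZ^\top\|_F\le\sqrt{3+\sqrt5}\,\|S-(S)_d\|_F$, and that this constant is optimal for every $d\ge2$ (Theorem 5.4).
- We extend the matrix bounds to arbitrary merge trees, including any sequence of updates. They are optimal whenever $d$ is at least the number of tree edges (Theorems 4.2 and 4.4).

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 treat the matrix error and the embedding error. Section 6 considers repeated updates, and Section 7 concludes.

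## 2 RELATED WORK

**Incremental and Hierarchical SVD.** Updating a truncated SVD is a classical task [3, 14]. Before [12], Iwen and Ong [8, Lemma 2] obtained the factor 3 for one merge of any number of blocks. For $q$ levels, they obtained the Frobenius factor $(1+\sqrt2)^{q+1}-1$, up to a unitary right factor. Tree-SVD [4] applies hierarchical merging to dynamic graph embedding.

**Orthogonality of Truncation Errors.** Adding squared truncation errors is standard for tensor decompositions [6, 9] and hierarchical POD [7]. Staykov [13] shows that the discarded norms determine the Frobenius error of a sequence of column appends. This accounting readily gives $\sqrt2$ in (1). We therefore regard Lemma 4.1 and the case $p=2$ below as standard. We are not aware of earlier optimal constants for $p<2$, for the class of all unitarily invariant norms, or for the similarity error.

**Matrix Sketching.** Frequent Directions [5] shrinks the retained singular values. With $\ell>d$ sketch vectors, it approximates $S$ in spectral norm within $\|X-(X)_d\|_F^2/(\ell-d)$, regardless of the stream length. That bound is in terms of the trace of $S-(S)_d$. Our similarity bound is relative to the Frobenius norm of $S-(S)_d$, and concerns plain truncation.

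## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

A *merge tree* $\mathcal T$ is a rooted tree in which every internal vertex has at least two children. Its leaves partition the columns of $X\in\mathbb R^{n\times k}$ into blocks. For any $Y\in\mathbb R^{n\times k}$, let $Y_v$ consist of the columns belonging to the leaves under $v$.

Each vertex $v$ has an input $A_v$ and outputs $(A_v)_d$. At a leaf, $A_v=X_v$. At an internal vertex, $A_v$ is the concatenation of the outputs of its children. The root outputs $\hat X=U\Sigma V^\top$, and the embeddings are $Z=U\Sigma$.

One LTGEInc update is the tree with two leaves. Each further update adds a new root, whose children are the old root and a new leaf. New graph nodes are handled by padding earlier blocks with zero rows. As in (1), all SVDs are exact. Ties may be broken arbitrarily, and we assume $1\le d<n$.

**Notations.** Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in nonincreasing order and padded with zeros. Table 1 collects the remaining symbols.

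*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $\Vert A\Vert_p$ | Schatten norm: nuclear for $p=1$, Frobenius for $p=2$, spectral for $p=\infty$ |
| $\Vert A\Vert_{(K)}$ | Ky Fan norm $\sigma_1(A)+\dots+\sigma_K(A)$ |
| $\langle A,B\rangle$ | $\operatorname{tr}(A^\top B)$ |
| $\operatorname{tr}_{\mathcal E}A$ | Trace of the compression of $A$ to the subspace $\mathcal E$ |
| $\vert\mathcal T\vert$ | Number of vertices of $\mathcal T$ |

### 3.2 Matrix Inequalities

We use Weyl's inequalities, Cauchy interlacing, the pinching inequality and von Neumann's trace inequality [1], together with four further facts.

**(F1)** If $\|A\|_{(K)}\le\|B\|_{(K)}$ for all $K$, then $\|A\|\le\|B\|$ in every unitarily invariant norm [1].

**(F2)** For symmetric $A$, the maximum of $\operatorname{tr}_{\mathcal E}A$ over $K$-dimensional subspaces is $\sum_{i\le K}\lambda_i(A)$. In particular, this sum is subadditive in $A$ [1].

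**(F3)** For $Y=[Y_1,\dots,Y_m]$ and $1\le p\le2$,
$$\|Y\|_p^p\le\sum_j\|Y_j\|_p^p,\qquad \sum_j\|Y_j\|_p^2\le\|Y\|_p^2 .$$
Both inequalities reverse for $2\le p<\infty$ [2].

**(F4)** For positive semidefinite $A,B$ and convex $\psi$ with $\psi(0)=0$, we have $\operatorname{tr}\psi(A+B)\ge\operatorname{tr}\psi(A)+\operatorname{tr}\psi(B)$ [10, 11].

## 4 THE MATRIX ERROR

### 4.1 Upper Bounds for Every Merge Tree

Let $E_v=A_v-(A_v)_d$ be the part discarded at $v$, and let $N=X-(X)_d$ be the optimal residual. The first lemma relates them.

**Lemma 4.1.** *We have $\sigma_i(E_v)\le\sigma_i(N_v)$ for all $i$ and $v$, and*
$$(X-\hat X)(X-\hat X)^\top=S-ZZ^\top=\sum_vE_vE_v^\top. \tag{2}$$

*Proof.* We show by induction that $A_v=X_vO_v$ for an orthogonal projector $O_v$. At a leaf, take $O_v=I$. Given the claim at $v$, let $O_v'$ project onto the row space of $(A_v)_d$. This space lies in the range of $O_v$, so $(A_v)_d=X_vO_v'$. At the parent, take the direct sum of the children's projectors $O'_v$.

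It follows that $A_v-N_vO_v$ has rank at most $d$. Weyl's inequality gives $\sigma_i(E_v)=\sigma_{d+i}(A_v)\le\sigma_i(N_v)$.

The first equality in (2) follows from $\hat X=XO'_{\rm root}$. The second follows by telescoping $A_vA_v^\top=(A_v)_d(A_v)_d^\top+E_vE_v^\top$ over the tree. ∎

A *weighting* of $\mathcal T$ is a function $w\ge0$ with $w(\mathrm{root})=1$ in which the weight of each internal vertex is the sum of its children's weights. For $0<\theta\le1$, define
$$F_{\mathcal T}(\theta)=\max_w\sum_{v\in\mathcal T}w(v)^\theta .$$
A single leaf has value 1, and $F_{\mathcal T}(1)$ is the height plus one. If the subtrees at the children of the root are $\mathcal T_j$, Hölder's inequality and its equality case give
$$F_{\mathcal T}(\theta)=1+\Big(\sum_jF_{\mathcal T_j}(\theta)^{1/(1-\theta)}\Big)^{1-\theta}\qquad(\theta<1). \tag{3}$$

**Theorem 4.2.** *For every merge tree, every $d$ and every $X$:*

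1. *$\|X-\hat X\|_p\le F_{\mathcal T}(p/2)^{1/p}\,\|N\|_p$ for $1\le p\le2$.*
2. *$\|X-\hat X\|_p\le F_{\mathcal T}(2/p)^{1/2}\,\|N\|_p$ for $2\le p<\infty$.*
3. *$\|X-\hat X\|\le F_{\mathcal T}(1/2)\,\|N\|$ in every unitarily invariant norm.*

*Proof.* By Lemma 4.1 and the SVD, we can write $E_v=L_vN_vR_v$, where $L_v$ and $R_v$ have spectral norm at most 1. Fix these matrices and define the linear map
$$\Lambda(Y)=[\,L_vY_vR_v\,]_{v\in\mathcal T},$$
with the blocks placed side by side. By (2), $\Lambda(N)$ and $X-\hat X$ have the same nonzero singular values.

Let $1\le p\le2$ and $\|Y\|_p=1$. By (F3), the number $\|Y_v\|_p^2$ is at least the sum of the corresponding numbers at the children of $v$. Passing each surplus down from the root produces a weighting with $w(v)\ge\|Y_v\|_p^2$ for all $v$. The other inequality in (F3) gives
$$\|\Lambda(Y)\|_p^p\le\sum_v\|Y_v\|_p^p\le F_{\mathcal T}(p/2).$$
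For $p\ge2$, the same argument gives a weighting with $w(v)\ge\|Y_v\|_p^p$, and hence $\|\Lambda(Y)\|_p^2\le\sum_v\|Y_v\|_p^2\le F_{\mathcal T}(2/p)$. This proves parts 1 and 2.

For part 3, we use the classical interpolation between the nuclear and spectral norms. Write $f=F_{\mathcal T}(1/2)$. By (3), $f^2\ge1+\sum_jF_{\mathcal T_j}(1/2)^2$, so induction gives $f^2\ge|\mathcal T|$. Thus, for every $Y$,
$$\|\Lambda(Y)\|_1\le f\|Y\|_1,\qquad\|\Lambda(Y)\|_\infty\le\sqrt{|\mathcal T|}\,\|Y\|_\infty\le f\|Y\|_\infty .$$
Fix $K$. Split $N=N'+N''$ along its singular vectors, with singular values $(\sigma_i-\sigma_K)_+$ and $\min(\sigma_i,\sigma_K)$, respectively. Then
$$\|\Lambda(N)\|_{(K)}\le\|\Lambda(N')\|_1+K\|\Lambda(N'')\|_\infty\le f\big(\|N'\|_1+K\|N''\|_\infty\big)=f\|N\|_{(K)}.$$
Now apply (F1). ∎

For two leaves, (3) gives $F_{\mathcal T}(\theta)=1+2^{1-\theta}$. This strengthens (1) as follows.

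**Corollary 4.3.** *One LTGEInc update satisfies*
$$\|X-\hat X\|\le(1+\sqrt2)\,\|X-(X)_d\|$$
*in every unitarily invariant norm. In the Schatten $p$-norm with $1\le p\le2$, the factor can be lowered to $(1+2^{1-p/2})^{1/p}$.*

### 4.2 Matching Lower Bounds

**Theorem 4.4.** *If $d\ge|\mathcal T|-1$, the constant in part 1 of Theorem 4.2 is optimal for each $1\le p\le2$. Taking $p=1$, so is the constant in part 3.*

*Proof.* First let $d=|\mathcal T|-1$, and index the $d+1$ rows by the vertices of $\mathcal T$. Fix a positive weighting $w$. Let $h(u)$ be the height of $u$, and choose $\eta>0$ with $\eta h(\mathrm{root})<1$. The block at a leaf $l$ is diagonal, and its squared entry in row $u$ is
$$\begin{cases}(1+\eta h(u))\,w(l)&\text{if $u$ is $l$ or an ancestor of $l$},\\ 2&\text{otherwise.}\end{cases}$$
The rows have disjoint supports, so a truncation erases a shortest row. We claim that each vertex $v$ erases row $v$. Suppose this holds below $v$.

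If $u$ is $v$ or an ancestor of $v$, then row $u$ has not been erased anywhere below $v$. Its squared norm in $A_v$ is $(1+\eta h(u))w(v)<2$. Among these rows, row $v$ is strictly the shortest.

For any other $u$, some leaf under $v$ is not under $u$, because internal vertices have at least two children. The path from that leaf to $v$ avoids $u$. Its entry in row $u$ therefore survives, and this row of $A_v$ has squared norm at least 2. The claim follows.

Hence the squared singular values of $X-\hat X$ are $(1+\eta h(v))w(v)$ for $v\in\mathcal T$. The only nonzero squared singular value of $N$ is $1+\eta h(\mathrm{root})$. As $\eta\to0$, the $p$-th power of the error ratio tends to $\sum_vw(v)^{p/2}$. Positive weightings approach the maximum $F_{\mathcal T}(p/2)$.

For larger $d$, extend every diagonal block by $d+1-|\mathcal T|$ entries equal to $\sqrt2$. The new rows are never erased. ∎

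For one update, changing the merge step cannot help.

**Lemma 4.5.** *Let $d\ge2$ and $1\le p\le2$. Every deterministic rule that maps $((W_1)_d,(W_2)_d)$ to a matrix $Y$ of rank at most $d$ has worst-case ratio $\|X-Y\|_p/\|N\|_p$ at least $(1+2^{1-p/2})^{1/p}$.*

*Proof.* For $d=2$, take $0<s<1$, a large $M$, and
$$W_1=[Me_1,\ e_3,\ \pm se_2],\qquad W_2=[Me_2,\ e_3,\ \pm se_1].$$
Then $\|N\|_p=\sqrt2$. The truncated blocks, and hence $Y$, do not depend on the two signs. Choose the signs so that entries $(2,3)$ and $(1,6)$ of $X-Y$ have magnitude at least $s$.

We may assume $\|X-Y\|_p\le4$, since otherwise the ratio exceeds $1+\sqrt2$. The submatrix of $Y$ on rows $1,2$ and columns $1,4$ is then $MI+O(1)$, and all other entries of $Y$ are $O(1)$. Since $Y$ has rank at most 2, the Schur complement of this submatrix vanishes. Therefore $Y_{3,2}$ and $Y_{3,5}$ are $O(1/M)$.

The positions $\{1\}\times\{6\}$, $\{2\}\times\{3\}$ and $\{3\}\times\{2,5\}$ use disjoint rows and columns. By pinching,
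$$\|X-Y\|_p^p\ge2s^p+2^{p/2}-O(1/M).$$
Let $M\to\infty$ and $s\to1$. For $d>2$, append the columns $Me_4,\dots,Me_{d+1}$ to both blocks and use the corresponding $d\times d$ submatrix. ∎

## 5 THE EMBEDDING ERROR

We now study the similarity error of one update. By (2), $\|S-ZZ^\top\|_F=\|X-\hat X\|_4^2$, and likewise $\|S-(S)_d\|_F=\|N\|_4^2$. Theorem 4.2 therefore bounds the ratio by $1+\sqrt2$. That bound is not optimal, because it allows the discarded directions to align freely.

Write $S_l=W_lW_l^\top$ for $l=1,2$, and set
$$D_l=S_l-(S_l)_d,\qquad H=(S_1)_d+(S_2)_d,\qquad R=D_1+D_2,\qquad D_0=H-(H)_d .$$
With the truncations chosen by the algorithm, $S=H+R$ and $S-ZZ^\top=D_0+R$.

Let $\Pi$ project onto the span of $d$ leading eigenvectors of $S$, and let $Q=I-\Pi$. Put $\mu_i=\lambda_{d+i}(S)=\lambda_i(QSQ)$, so that the optimal squared error is $\sum_i\mu_i^2$. Finally, let $\varphi=(1+\sqrt5)/2$.

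**Example.** Let $d=2$ and $x=1/\varphi$. For small $\alpha,\eta>0$, define
$$u_\pm=\cos\alpha\,e_1\pm\sin\alpha\,e_2,\qquad z_\pm=\mp\sin\alpha\,e_1+\cos\alpha\,e_2,\qquad M=\frac{1-\eta}{2\sin^2\alpha}.$$
Take $W_l=S_l^{1/2}$, where
$$S_1=Mu_+u_+^\top+e_3e_3^\top+(1-\eta)z_+z_+^\top,\qquad S_2=Mu_-u_-^\top+xe_4e_4^\top+(1-\eta)x\,z_-z_-^\top .$$
The leaves discard $z_+$ and $z_-$. Then $H=\operatorname{diag}(2M\cos^2\alpha,\,1-\eta,\,1,\,x)$, and the root discards $e_2$ and $e_4$. As $\alpha,\eta\to0$, the error $S-ZZ^\top$ tends to $\operatorname{diag}(0,2+x,0,x)$.

Keeping only the upper left $2\times2$ block of $S$ has squared error $1+x^2$. The worst-case squared ratio is therefore at least
$$\frac{(2+x)^2+x^2}{1+x^2}=3+\sqrt5. \tag{4}$$
For $d>2$, add $d-2$ coordinates with large eigenvalues to both $S_1$ and $S_2$.

### 5.1 Interaction of the Truncations

The first lemma bounds the interaction between $D_0$ and $R$ using only the part of $R$ inside the optimal subspace.

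**Lemma 5.1.** *We have*
$$\|D_0\|_F^2+2\langle D_0,R\rangle\le\sum_i\mu_i^2+2\sum_i\mu_i\lambda_i(\Pi R\Pi).$$

*Proof.* Take an ordered orthonormal eigenbasis of $H$ consistent with its truncation. Let $\mathcal P$ be the span of the first $d$ vectors. For $1\le K\le n-d$, let $\mathcal E$ be the span of the next $K$. We first prove
$$\operatorname{tr}_{\mathcal E}S\le\sum_{i\le K}\big(\mu_i+\lambda_i(\Pi R\Pi)\big). \tag{5}$$

Put $r=\min(K,d)$. Choose an $r$-dimensional subspace $\mathcal B\subseteq\operatorname{range}\Pi$ containing $\Pi\mathcal E$, and let $\mathcal V=\mathcal B\oplus\operatorname{range}Q$. Then $\mathcal E\subseteq\mathcal V$, and counting dimensions gives $\dim(\mathcal P\cap\mathcal V)\ge r$.

The compression of $H$ to $\mathcal V$ leaves $\mathcal E$ invariant, with eigenvalues at most $\lambda_d(H)$ there. Its Rayleigh quotient is at least $\lambda_d(H)$ on $\mathcal P\cap\mathcal V$, which is orthogonal to $\mathcal E$. It therefore has $r$ leading eigenvectors spanning a subspace $\mathcal F\subseteq\mathcal V$ orthogonal to $\mathcal E$. By $S\succeq H$ and (F2),
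$$\operatorname{tr}_{\mathcal F}S\ge\operatorname{tr}_{\mathcal F}H\ge\operatorname{tr}_{\mathcal B}H .$$

The compression of $S$ to $\mathcal V$ is block diagonal with respect to $\mathcal B\oplus\operatorname{range}Q$. The eigenvalues of its first block are at least $\lambda_d(S)\ge\mu_1$. Applying (F2) to $\mathcal E\oplus\mathcal F$ gives
$$\operatorname{tr}_{\mathcal E}S+\operatorname{tr}_{\mathcal F}S\le\operatorname{tr}_{\mathcal B}S+\sum_{i\le K}\mu_i .$$
The last two displays give $\operatorname{tr}_{\mathcal E}S\le\operatorname{tr}_{\mathcal B}R+\sum_{i\le K}\mu_i$, and (5) follows from (F2).

Let $\delta_i=\lambda_{d+i}(H)$. This sequence is nonincreasing, and $0\le\delta_i\le\mu_i$. Summation by parts in (5) yields $\langle D_0,S\rangle\le\sum_i\delta_i(\mu_i+\lambda_i(\Pi R\Pi))$. Since $\langle D_0,H\rangle=\|D_0\|_F^2=\sum_i\delta_i^2$,
$$\|D_0\|_F^2+2\langle D_0,R\rangle\le\sum_i(2\delta_i\mu_i-\delta_i^2)+2\sum_i\delta_i\lambda_i(\Pi R\Pi).$$
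Finally, use $2\delta_i\mu_i-\delta_i^2\le\mu_i^2$ and $\delta_i\le\mu_i$. ∎

The next lemma bounds what a leaf can discard inside the optimal subspace. The bound is quadratic in the leaf's eigenvalues outside that subspace.

**Lemma 5.2.** *For $l\in\{1,2\}$, let $g_l=\lambda_d(S_l)$ and $t_{l,i}=\min\{g_l,\lambda_i(QS_lQ)\}$. Then*
$$\lambda_i(D_l)\le t_{l,i},\qquad g_l\,\lambda_i(\Pi D_l\Pi)\le t_{l,i}^2 .$$

*Proof.* The first inequality follows from $\lambda_i(D_l)=\lambda_{d+i}(S_l)$ and interlacing.

For the second, we may assume that $\gamma=\lambda_i(\Pi D_l\Pi)$ is positive. Since $\gamma\le g_l$, we can rescale so that $g_l=1$ and $\gamma\le1$. Suppose, for a contradiction, that $\lambda_i(QS_lQ)<\sqrt\gamma$.

There is then a subspace $\mathcal A\subseteq\operatorname{range}Q$ of dimension at least $n-d-i+1$ whose nonzero vectors satisfy $y^\top S_ly<\sqrt\gamma\,\|y\|^2$. There is also an $i$-dimensional subspace $\mathcal B\subseteq\operatorname{range}\Pi$ on which $z^\top D_lz\ge\gamma\|z\|^2$. By dimension, $\mathcal A\oplus\mathcal B$ contains a unit vector $u=y+z$ in the $d$-dimensional range of $(S_l)_d$, with $y\in\mathcal A$ and $z\in\mathcal B$.

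Let $s=\|y\|^2$. As $D_lu=0$,
$$y^\top D_ly=z^\top D_lz\ge\gamma(1-s).$$
In particular, $y\ne0$. Moreover, $(S_l)_d\succeq uu^\top$ and $u^\top y=s$. Hence
$$y^\top S_ly\ge s^2+\gamma(1-s)\ge(2\sqrt\gamma-\gamma)s\ge\sqrt\gamma\,s,$$
which contradicts $y\in\mathcal A$. ∎

### 5.2 The Optimal Constant

The two lemmas reduce the problem to an inequality between sequences. Set $c=\varphi^3=2+\sqrt5$ and $\tau=\varphi^{-2}$, so that $1-\tau=\varphi^{-1}$ and $2\tau+1/c=1$. For $u\ge0$, split $cu^2=\psi(u)+\chi(u)$, where
$$\chi(u)=c(u-\tau)_+^2,\qquad\psi(u)=\begin{cases}cu^2,&u\le\tau,\\ 2\varphi u-\varphi^{-1},&u\ge\tau.\end{cases}$$
The function $\psi$ is convex and increasing, and $\psi(u)/u^2$ is nonincreasing.

**Lemma 5.3.** *Let $g,g'\ge\tau$ with $g+g'=1$. For $0\le a\le g$ and $0\le b\le g'$,*
$$(a+b)^2+\frac{a^2}{g}+\frac{b^2}{g'}\le\psi(a)+\psi(b).$$

*Proof.* The left side is homogeneous of degree two in $(a,b)$, and $\psi(su)\ge s^2\psi(u)$ for $0\le s\le1$. It thus suffices to treat $a=g$ or $b=g'$. By symmetry, take $a=g$. We must show that
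$$\Phi(g,b)=(g+b)^2+g+\frac{b^2}{1-g}-2\varphi g+\varphi^{-1}-\psi(b)$$
is nonpositive for $\tau\le g\le1-\tau$ and $0\le b\le1-g$.

For fixed $b\le\tau$, the function $\Phi$ is convex in $g$. Its endpoint values are
$$\Phi(\tau,b)=-\varphi(b-\varphi^{-3})^2\le0,\qquad\Phi(1-\tau,b)=-\varphi^{-1}(\tau-b)(\varphi-b)\le0 .$$

For $b\ge\tau$, the function $\Phi$ is jointly convex, because $\psi$ is affine there. The region is the triangle with vertices $(\tau,\tau)$, $(\tau,1-\tau)$ and $(1-\tau,\tau)$. The first vertex was treated above. At the other two, $g+b=1$ and $\Phi=2-2\varphi+2\varphi^{-1}=0$. ∎

**Theorem 5.4.** *The embeddings produced by one LTGEInc update satisfy*
$$\|S-ZZ^\top\|_F\le\sqrt{3+\sqrt5}\;\|S-(S)_d\|_F .$$
*The constant is optimal for every $d\ge2$.*

*Proof.* Optimality follows from (4). For the upper bound, assume $g_1\ge g_2$, and write $a_i=t_{1,i}$ and $b_i=t_{2,i}$. Since $QSQ=QS_1Q+QS_2Q$, Weyl monotonicity and (F4) give
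$$\mu_i\ge a_i,\qquad\sum_i\big(\psi(a_i)+\psi(b_i)\big)\le\sum_i\psi(\mu_i). \tag{6}$$
By Lemma 5.1,
$$\|S-ZZ^\top\|_F^2\le\sum_i\mu_i^2+\|R\|_F^2+2\sum_i\mu_i\lambda_i(\Pi R\Pi). \tag{7}$$
If $g_2=0$, then $R=D_1$ and $\lambda_i(\Pi R\Pi)\le\lambda_i(R)\le\mu_i$. The right side of (7) is then at most $4\sum_i\mu_i^2$, which suffices.

Assume now that $g_2>0$, and put $\gamma_i=a_i^2/g_1+b_i^2/g_2$. Lemma 5.2 and von Neumann's inequality give $\|R\|_F^2\le\sum_i(a_i+b_i)^2$. Lemma 5.2, (F2) and summation by parts give $\sum_i\mu_i\lambda_i(\Pi R\Pi)\le\sum_i\mu_i\gamma_i$.

We show that, after a suitable rescaling of $X$, every index satisfies
$$(a_i+b_i)^2+2\mu_i\gamma_i\le\psi(a_i)+\psi(b_i)+\chi(\mu_i). \tag{8}$$
We drop the index $i$. Note first that for $0\le\gamma\le1$,
$$2\mu\gamma-\chi(\mu)\le2\tau\gamma+\gamma^2/c\le\gamma. \tag{9}$$

*Case 1: $g_1\le\varphi g_2$.* Rescale so that $g_1+g_2=1$. Then $g_1,g_2\ge\tau$ and $\gamma\le1$. Inequality (8) follows from (9) and Lemma 5.3.

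*Case 2: $g_1>\varphi g_2$.* Rescale so that $g_2=\tau$, and hence $g_1>\varphi^{-1}$. If $a\le\varphi^{-1}$, replacing $g_1$ by $\varphi^{-1}$ can only increase $\gamma$, and the argument of Case 1 applies.

If $a>\varphi^{-1}$, then $\gamma\le a+b\le a+\tau\le c(a-\tau)$. The function $u\mapsto2u\gamma-\chi(u)$ is therefore nonincreasing for $u\ge a$. Since $\mu\ge a$,
$$(a+b)^2+2\mu\gamma-\chi(\mu)\le3a^2+4ab+b^2-\chi(a)\le c(a^2+b^2)-\chi(a)=\psi(a)+\psi(b).$$
Here we used that $c$ is the largest eigenvalue of $\left(\begin{smallmatrix}3&2\\2&1\end{smallmatrix}\right)$ and that $b\le\tau$. This proves (8).

Summing (8) and using (6) bounds the last two terms of (7) by $\sum_i(\psi(\mu_i)+\chi(\mu_i))=c\sum_i\mu_i^2$. The theorem follows from $1+c=3+\sqrt5$. ∎

## 6 ANALYSIS OF REPEATED UPDATES

For the tree describing $T$ consecutive updates, recurrence (3) gives $F_{\mathcal T}(1/2)=f_T$, where
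$$f_0=1,\qquad f_t=1+\sqrt{1+f_{t-1}^2}.$$

**Corollary 6.1.** *We have $f_T=T+\frac12\ln T+O(1)$. After $T\ge1$ updates:*

1. *$\|X-\hat X\|\le f_T\|X-(X)_d\|$ in every unitarily invariant norm. For $d\ge2T$, this constant is optimal in the nuclear norm.*
2. *For every $d$, the worst-case ratio $\|S-ZZ^\top\|_F/\|S-(S)_d\|_F$ lies between $T+1$ and $f_T$.*

*Proof.* The recurrence gives $f_{t-1}\ge t$ and
$$\frac1{2f_{t-1}+1}\le f_t-f_{t-1}-1\le\frac1{2f_{t-1}}.$$
The upper estimate yields $f_t\le t+1+\sum_{j\le t}1/(2j)$. Substituting this into the lower estimate gives $f_t-f_{t-1}=1+1/(2t)+O(t^{-2}\ln(t+1))$, and summing gives the asymptotic formula.

The tree has $2T+1$ vertices, so part 1 follows from Theorems 4.2 and 4.4. The upper bound in part 2 follows from Theorem 4.2 with $p=4$ and (2).

For the lower bound, we use the familiar input that repeats a discarded direction (cf. [5]). For $d=1$, start with $\operatorname{diag}(1+\eta,1)$ and append the column $e_2$ at every update. Then $S-ZZ^\top=(T+1)e_2e_2^\top$, while the optimal error is at most $(1+\eta)^2$. Let $\eta\to0$. For larger $d$, add $d-1$ large diagonal entries to the initial block. ∎

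## 7 CONCLUSION AND DISCUSSION

For one update with exact SVDs, the factor 3 of LTGEInc can be replaced by $1+\sqrt2$ in every unitarily invariant norm, and the embeddings are within $\sqrt{3+\sqrt5}$ of optimal for their own objective. Both constants are optimal for $d\ge2$. The algorithm is unchanged, so its time and space costs are those of [12].

The lower bounds range over real matrices and do not predict the error on a particular graph dataset. The tree lower bound requires $d\ge|\mathcal T|-1$. We have not determined the exact one-update constants for Schatten exponents $2<p<\infty$ other than 4. For repeated updates, our bounds on the similarity ratio differ by an additive $\frac12\ln T+O(1)$.
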